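# On Reducing Stochastic Discrete Optimization Problems to Deterministic Ones Under General Regret Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discrete optimization problems whose element costs are independent and finitely supported. The loss of a solution is the excess of its cost over the optimum in hindsight, and its risk is the expected value of a regret function $r$ of that loss. We ask how closely the least risk can be approached by a randomized algorithm that solves polynomially many deterministic versions of the problem, with costs of either sign. For every $r$, the best ratio lies between $\alpha K^{\alpha}$ and $(2K)^{C}$, where $K=\sup_t r(2t)/r(t)$ and $\alpha,C>0$ are absolute constants. A bounded ratio is therefore possible exactly when $K$ is finite. Neither symmetry of the costs nor convexity of $r$ is assumed. In particular, for $p\ge1$ the $L_p$ norm of the loss can be minimized within an absolute constant factor, in a number of steps polynomial in the input size and $2^p$. In this model the exponential dependence on $p$ is necessary. For $r(t)=t^2$ the best ratio is exactly $4/3$.

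**AMS Subject Classification:** 90C27, 90C15, 68W25

**Key words:** stochastic discrete optimization, regret, risk, surrogate costs, approximation

## 1 Introduction

When the costs in a discrete optimization problem (DOP) are random, a solution chosen in advance will usually cost more than the best solution in hindsight. The expected value of a regret function of this loss is the risk of the solution. For a stochastic DOP (SDOP) with one random element, Ghosh, Mandal and Das [2] found a constant that can replace the random cost, so that one auxiliary DOP gives a least risk solution. Mandal, Ghosh and Das [12] asked how far this extends to several random elements. They showed that mean costs suffice for linear regret, and for some specially structured problems with symmetric costs. In general they were left with exponentially many candidates, which they searched heuristically.

In this paper we answer the approximate form of their question for independent, finitely supported costs. We allow a randomized algorithm to solve polynomially many auxiliary DOPs, with any real costs. Let $\rho(r)$ be the best ratio to the least risk that it can guarantee. We prove that, for every regret function $r$,

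$$\alpha K^{\alpha}\le\rho(r)\le(2K)^C,\qquad\text{where } K=\sup_{t>0}\frac{r(2t)}{r(t)}.$$

Thus every power function admits a bounded ratio, as does every concave regret function, while $e^t-1$ does not. For finite $K$ we obtain polynomial-time approximation algorithms for spanning trees, matchings, paths in acyclic graphs, and every other DOP that is polynomially solvable for costs of either sign.

For $r(t)=t^p$ we obtain sharper results. For large $p$ and $C\le s\le\alpha p/\ln p$, minimizing the $L_p$ norm of the loss within a factor $s$ takes $2^{\Theta(p/s)}$ auxiliary DOPs, up to factors polynomial in $p$ and the input size. For $r(t)=t^2$, which is used in the examples of [12], we have $\rho(r)=4/3$.

Reductions to the deterministic problem are known for several related criteria. Nikolova [15] treats tail and mean–deviation objectives, and Molinaro [13] obtains a constant factor for maximizing a moment of the value of a solution. Li and Deshpande [9] and Li and Yuan [11] approximate the expected utility of the cost additively, using algorithms for the exact-weight version of the DOP. These criteria depend only on the distribution of one sum of independent variables. The risk also involves the optimum in hindsight, which is correlated with that sum and may cancel nearly all of it.

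For worst-case regret over intervals, Kasperski and Zieliński [4] showed that midpoint costs give a factor 2; see [5] for recent hardness results. Natarajan, Shi and Toh [14] study the worst-case conditional value-at-risk of regret under marginal information. The midpoint argument carries over to symmetric costs (Remark 2). Without symmetry, no rule that treats each element separately gives a bounded ratio, even for quadratic regret (Example 1).

Section 2 fixes the model and states the main theorem. Section 3 compares an arbitrary SDOP with a collection of one-element problems, and Section 4 uses this comparison to construct surrogate costs. Section 5 contains the lower bounds and the quadratic case. Section 6 derives computational hardness from the lower bounds, and Section 7 concludes.

## 2 Preliminaries

The letters $C$ and $\alpha$ denote positive absolute constants, whose values may differ between statements. We write $x^+=\max(x,0)$ and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. For a vector $x$ and a set $S$, put $x(S)=\sum_{i\in S}x_i$. Let $S_i$ be 1 if $i\in S$ and 0 otherwise.

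**Definition 1** A *SDOP* consists of a ground set $G=\{1,\dots,n\}$, a nonempty family $\mathbb S$ of feasible subsets of $G$, and independent costs $X_1,\dots,X_n$, some of which may be constant. We put $Z^*=\min_{S\in\mathbb S}X(S)$. The *loss* of $S\in\mathbb S$ is $Y_S=X(S)-Z^*$.

**Definition 2** A *regret function* is a nondecreasing function $r$ on $[0,\infty)$ with $r(0)=0$ and $r(t)>0$ for $t>0$. Its *doubling constant* is $K=\sup_{t>0}r(2t)/r(t)$. The *risk* of $S$ is $R(S)=\mathbb E\,r(Y_S)$, and $R^*=\min_{S\in\mathbb S}R(S)$.

If $K\le2^p$, then for $\lambda\ge1$ and $a_1,\dots,a_k\ge0$,

$$r(\lambda t)\le(2\lambda)^p r(t),\qquad r(a_1+\dots+a_k)\le(2k)^p\sum_j r(a_j).\tag{1}$$

The second inequality follows from the first.

We assume that each $X_i$ takes finitely many values, all integer multiples of a common unit $u>0$, with rational probabilities. The *size* $L$ of an instance is the total binary length of these integers and probabilities; the unit is not counted. Since $r(u\,\cdot)$ has the same doubling constant as $r$, we write all costs in multiples of the unit. Losses are then integers between $0$ and $2^L$, and every possible cost vector has probability at least $2^{-L}$.

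**Definition 3** A *reduction* is a randomized algorithm that knows the cost distributions and can evaluate $r$, but has access to $\mathbb S$ only through *calls*. In a call it submits $w\in\mathbb R^n$ and receives some minimizer of $w(S)$ over $\mathbb S$. It has *ratio* $\rho$ if, on every instance, it returns with probability at least $2/3$ a feasible $T$ with $R(T)\le\rho R^*$. We let $\rho(r)$ be the infimum of the ratios of reductions that make at most polynomially many calls in $L$. The polynomial may depend on $r$.

In running times we count as one step a call, a draw of a cost, and an evaluation of $r$ or of an elementary real operation. The lower bounds of Section 5 restrict only the number of calls.

For comparison we recall the earlier results.

**Theorem 1** ([2]; [12, Theorems 1 and 2]) *If $r$ is linear, a least cost solution for the mean costs has least risk. If $r$ is continuous and increasing and only one cost is random, a least risk solution is obtained by replacing that cost with a constant that depends only on its distribution and on $r$.*

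The next example shows that rules of this form have no general extension, even an approximate one.

**Example 1** Let $r(t)=t^2$. Suppose that a rule keeps fixed costs and replaces a Bernoulli($q$) cost by $\theta$.

If $\theta\ne q$, choose a rational $q'$ strictly between them. Offer a choice between $m$ such elements and one element of fixed cost $mq'$. The rule selects a solution whose risk has order $m^2$. By Hoeffding's inequality the risk of the other solution tends to zero.

If $\theta=q$, offer a choice between one such element and the fixed cost $2q$. For small $q$, the rule incurs risk $q(1-2q)^2$ instead of $4q^2(1-q)$. Hence no such rule has a bounded ratio.

Our main result is the following. It is a consequence of Theorems 3 and 5 below.

**Theorem 2** *For every regret function $r$,*

$$\alpha K^\alpha\le\rho(r)\le(2K)^C.$$

*In particular, $\rho(r)$ is finite if and only if $K$ is finite. In that case the upper bound is achieved in time polynomial in $L$ and $K$.*

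## 3 Decomposition into One-Element Problems

Section 5 of [12] studies problems in which each random element competes against its own fixed alternative. We show that every SDOP can be compared with a problem of this kind.

An element that belongs to all feasible solutions, or to none, has no effect on any loss. Such elements can be detected with two calls each, and we discard them. The *threshold* of element $i$ is

$$\tau_i=\min_{T\in\mathbb S,\ i\notin T}X(T)-\min_{T\in\mathbb S,\ i\in T}X(T\setminus\{i\}).$$

It is independent of $X_i$. If $A_i$ denotes the second minimum, then

$$Z^*=A_i+\min(X_i,\tau_i).\tag{2}$$

Consequently every feasible $S$ satisfies

$$Y_S\ge(X_i-\tau_i)^+\ \text{ if } i\in S,\qquad Y_S\ge(\tau_i-X_i)^+\ \text{ if } i\notin S.\tag{3}$$

**Definition 4** A number $c_i$ is a *break-even cost* for $i$ if $\Pr(\tau_i\le c_i)\ge1/3$ and $\Pr(\tau_i\ge c_i)\ge1/3$.

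For a given cost vector, two calls determine $\tau_i$: one with a very high cost on $i$, and one with a very low cost. By Hoeffding's inequality, the sample medians of $O(\log 2n)$ independent draws are break-even costs for all elements with probability at least $9/10$.

Fix break-even costs, and put

$$\xi_i^1=(X_i-c_i)^+,\qquad \xi_i^0=(c_i-X_i)^+,\qquad \xi_i^S=\xi_i^{S_i}.$$

Thus $\xi_i^1$ and $\xi_i^0$ are the losses of the two decisions in a choice between $X_i$ and the fixed cost $c_i$.

**Lemma 1** *Let $S$ be feasible with $\Pr(Y_S>t)\le1/12$. If $g$ is nondecreasing and vanishes on $[0,t]$, then*

$$\sum_i\mathbb E\,g(\xi_i^S)\le16\,\mathbb E\,g(Y_S).$$

**Proof:** On the finitely many values involved, $g$ is a nonnegative combination of indicators of intervals $(v,\infty)$ with $v\ge t$. It suffices to treat one such indicator.

Put $\pi=\Pr(Y_S>v)\le1/12$ and $f_i=\Pr(Y_S>v\mid X_i)$. By (3) and Definition 4, we have $f_i\ge1/3$ whenever $\xi_i^S>v$. Since $\mathbb Ef_i=\pi$,

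$$\operatorname{Var}f_i\ge\left(\tfrac13-\tfrac1{12}\right)^2\Pr(\xi_i^S>v)=\tfrac1{16}\Pr(\xi_i^S>v).$$

By independence, the variables $f_i-\pi$ are projections of $\mathbb I\{Y_S>v\}$ onto mutually orthogonal subspaces. Bessel's inequality gives $\sum_i\operatorname{Var}f_i\le\pi$. ∎

Lemma 1 controls large deviations of single costs. We now turn to the accumulation of small ones. Fix $t>0$ and $h\ge1$, and set

$$\delta=10^{-5}e^{-4h},\qquad\gamma=\frac h{5t}.\tag{4}$$

Let $\bar X_i$ be the point of $[c_i-t,c_i+t]$ nearest to $X_i$. For $S\subseteq G$ define $J_S=\sum_i(\xi_i^S-t)^+$, and put $V=Z^*+J_\emptyset$. Since $X_i-\bar X_i=(\xi_i^1-t)^+-(\xi_i^0-t)^+$, every feasible $S$ satisfies

$$Y_S=\bar X(S)+J_S-V.\tag{5}$$

If $S$ rarely loses more than $t$, then (5) and Lemma 1 show that $V$ is usually close to a linear function of $\bar X$. We can observe $V$ without knowing $S$, so we estimate this linear function by regression. We use the insensitive absolute loss of Vapnik [17].

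Let $(\bar X',V')$ be an independent copy of $(\bar X,V)$, and put $U=\bar X-\bar X'$ and $\Delta=V-V'$. The $U_i$ are independent, symmetric, and at most $2t$ in absolute value. Define

$$F(y)=\mathbb E\big(|y\cdot U-\Delta|-t\big)^+,\qquad y\in[0,1]^n.$$

Call $y$ a *center* if $F(y)\le\min F+\delta t$.

A center can be found with probability at least $9/10$ by minimizing the sample version of $F$, which is a linear program. To see this, subtract from the integrand its value at $y=0$. The result is bounded by $2nt$ and is $2nt$-Lipschitz in $\|y\|_\infty$. Apply Hoeffding's inequality on a grid of mesh $\delta/(16n)$. It shows that $O(n^3\delta^{-2}\log(n/\delta))$ samples approximate $F(y)-F(0)$ within $\delta t/2$, uniformly in $y$.

For a center $y$ and a set $S\subseteq G$, put $D_S=\sum_i(S_i-y_i)U_i$.

**Lemma 2** *If $S$ is feasible and $\Pr(Y_S>t)\le\delta$, then $\mathbb E\,e^{\gamma D_S}\le e^{2h}$.*

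**Proof:** Write $D=D_S$ and $\sigma=\|D\|_2$. Lemma 1 gives $\Pr(J_S>0)\le16\delta$. By (5), we have $0\le\bar X(S)-V\le t$ with probability at least $1-17\delta$. Hence the event $B=\{|U(S)-\Delta|>t\}$ has probability at most $34\delta$.

Compare the integrands of $F$ at $y$ and at the incidence vector of $S$. Their difference is at least $(|D|-2t)^+$ outside $B$, and at least $-|D|$ on $B$. Since $y$ is a center,

$$\mathbb E(|D|-2t)^+\le\delta t+2\,\mathbb E[|D|\,\mathbb I_B]\le\delta t+12\sqrt\delta\,\sigma.\tag{6}$$

The summands of $D$ are independent, symmetric and bounded by $2t$, so $\mathbb ED^4\le3\sigma^4+4t^2\sigma^2$. If $\sigma\ge2t$, Hölder's inequality gives $\mathbb E|D|\ge\sigma^3/(\mathbb ED^4)^{1/2}\ge\sigma/2$. Together with (6), this shows that $\sigma\le5t$ in all cases. Applying (6) again and using symmetry, we get

$$\Pr(D>3t)\le31\sqrt\delta.$$

We now use the stopping argument of Kahane and Hoffmann-Jørgensen (see [7, Chapter 6]). Let $D^{(j)}$ be the sum of the first $j$ summands. Lévy's inequality and symmetry give, for each $j$,

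$$\Pr\Big(\max_{m\ge j}(D^{(m)}-D^{(j)})>3t\Big)\le2\Pr(D-D^{(j)}>3t)\le4\Pr(D>3t)\le e^{-2h}.$$

Restart the walk each time it has risen by more than $3t$. A completed rise is at most $5t$, so the event $D>5kt$ requires at least $k$ completed rises. Thus $\Pr(D>5kt)\le e^{-2hk}$, and

$$\mathbb E\,e^{\gamma D}\le\sum_{k\ge0}e^{h(k+1)}e^{-2hk}=\frac{e^h}{1-e^{-h}}\le e^{2h}.\qquad∎$$

## 4 Surrogate Costs

We keep the parameters in (4). Let $0<\beta\le\delta$, and let $g$ be a nondecreasing function that vanishes on $[0,t]$ and is at least 1 on $(t,\infty)$. To each element $i$ and decision $b\in\{0,1\}$ we attach the nonnegative penalties

$$\kappa_i^b=\frac1\gamma\ln\mathbb E\,e^{\gamma(b-y_i)U_i},\qquad\omega_i^b=\frac t\beta\,\mathbb E\,g(\xi_i^b),\qquad\psi_i^b=\kappa_i^b+\omega_i^b.$$

Write $\kappa[S]=\sum_i\kappa_i^{S_i}$, and similarly $\omega[S]$ and $\psi[S]$. The use of a logarithmic moment generating function for the truncated part, with a separate charge for the exceptional part, follows Kleinberg, Rabani and Tardos [6]. Here the two parts are measured from the center and from the break-even costs, and so they depend on $\mathbb S$.

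**Procedure Surrogate** $(t,h,\beta,g)$

**Step 1 (Compare):** Estimate break-even costs $c_1,\dots,c_n$.

**Step 2 (Fit):** Estimate a center $y$.

**Step 3 (Ban):** Draw a fresh cost vector $X^\circ$. Ban decision $b$ for element $i$ if $\xi_i^b>t$ at $X^\circ$, or if $\Pr(\xi_i^b>t)>1/4$.

**Step 4 (Solve):** Put
$$\theta_i=\mathbb E\bar X_i+2(\psi_i^1-\psi_i^0).$$
Among the feasible solutions with the fewest banned decisions, return one that minimizes $\theta(T)$. ◇

Step 4 takes one call. Add a large number to $\theta_i$ if decision 1 is banned, and subtract it if decision 0 is banned. The random bans guard against solutions that look cheap only because truncation has removed many of their large costs.

**Lemma 3** *Suppose that a feasible $S$ satisfies $\mathbb E\,g(Y_S)\le\beta$. With probability at least $3/4$, the procedure returns a solution $T$ for which, with $W=\bar X(T)-\bar X(S)$,*

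*(i) $Y_T\le Y_S+W+J_T$;*

*(ii) $\sum_i\mathbb E\,g(\xi_i^T)\le86\beta$;*

*(iii) $\Pr(W>62t+10tv/h)\le e^{-v}$ for all $v\ge0$.*

*In (ii) and (iii), $T$ is held fixed and only the costs are random.*

**Proof:** Part (i) follows from (5). Assume that Steps 1 and 2 succeed, which has probability at least $4/5$. Since $\Pr(Y_S>t)\le\beta\le\delta$, Lemmas 1 and 2 give

$$\kappa[S]\le10t,\qquad\omega[S]\le16t,\qquad\psi[S]\le26t.\tag{7}$$

Let $I=\{i:|X_i^\circ-c_i|\le t\}$, and let $\mathcal F$ record $I$ and the values $X_i^\circ$ for $i\notin I$. The bans are determined by $\mathcal F$. By Lemma 1, $S$ has no banned decision with probability at least $1-16\delta$. By Markov's inequality, with probability at least $1-2\delta$,

$$\Pr\big(Y_S(X^\circ)\le t\mid\mathcal F\big)\ge\tfrac12.\tag{8}$$

All these events hold together with probability at least $3/4$. Fix a value of $\mathcal F$ for which they hold.

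Let $T$ be any feasible solution without banned decisions. Put $W=\bar X(T)-\bar X(S)$ and $m=\mathbb EW$. We first bound $m$ from below. The difference between $W$ and an independent copy is $D_T-D_S$. Jensen's inequality, the Cauchy–Schwarz inequality and the symmetry of $D_S$ give

$$\mathbb E\,e^{\gamma W/2}\le e^{\gamma m/2}\,\mathbb E\,e^{\gamma(D_T-D_S)/2}\le\exp\Big(\frac\gamma2\big(m+\kappa[T]+\kappa[S]\big)\Big).\tag{9}$$

For $i$ in the symmetric difference $T\triangle S$, neither decision is banned. Hence $i\in I$, and

$$\pi_i:=\Pr(|X_i-c_i|>t)=\Pr(\xi_i^T>t)+\Pr(\xi_i^S>t)\le\tfrac12.$$

Let $A$ be the event that $|X_i-c_i|\le t$ for all $i\in T\triangle S$. Given $\mathcal F$, the coordinates of $X^\circ$ in $T\triangle S$ are distributed as those of $X$ given $A$. Feasibility of $T$ implies $X^\circ(T)-X^\circ(S)\ge-Y_S(X^\circ)$. So (8) yields $\Pr(W\ge-t\mid A)\ge1/2$. Using $1-\pi_i\ge e^{-2\pi_i}$, we obtain

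$$\Pr(W\ge-t)\ge\frac12\prod_{i\in T\triangle S}(1-\pi_i)\ge\frac12\exp\Big(-\frac{2\beta}t\big(\omega[T]+\omega[S]\big)\Big).$$

On the other hand, $\Pr(W\ge-t)\le e^{\gamma t/2}\,\mathbb E\,e^{\gamma W/2}$. Note that $(2/\gamma)\ln2\le7t$ and $4\beta/(\gamma t)\le1$. Comparing the two bounds by means of (9), and then using (7), gives

$$m\ge-8t-\psi[T]-\psi[S]\ge-34t-\psi[T].\tag{10}$$

Now let $T$ be the solution returned. It has no banned decisions, because $S$ has none. Moreover $\theta(T)\le\theta(S)$, which means

$$m+2\psi[T]\le2\psi[S]\le52t.\tag{11}$$

By (10) and (11), $\psi[T]\le86t$, which proves (ii). By (7) and (11), $m+\kappa[T]+\kappa[S]\le62t$. Part (iii) now follows from (9) and Markov's inequality. ∎

We can now prove the upper bound. Theorem 2 uses the case $s=1$, $p=\max(1,\log_2K)$.

**Theorem 3** *Let $p\ge1$, $K\le2^p$ and $1\le s\le p$. There is a reduction with ratio $(Cs)^p$ whose running time is polynomial in $L$, $p$ and $2^{p/s}$. In particular, it can find $T$ with $\|Y_T\|_p\le Cs\min_{S\in\mathbb S}\|Y_S\|_p$.*

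**Proof:** Since losses are integers, we may redefine $r(x)=x\,r(1)$ on $[0,1]$. This preserves (1), since for $x<1<\lambda x$ we have $r(\lambda x)\le(2\lambda x)^pr(1)\le(2\lambda)^p x\,r(1)$.

*One scale.* Run the procedure with $h=p/s$, $\beta=\delta$ and $g(x)=\mathbb I\{x>t\}\,r(x)/r(t)$. Suppose that $R^*\le\delta r(t)$. Then Lemma 3 applies to a least risk solution $S$. When its conclusions hold, (i) and (1) give

$$R(T)\le6^p\big(R^*+\mathbb E\,r(W^+)+\mathbb E\,r(J_T)\big).$$

Let $\mathcal E$ be a standard exponential variable, so that $\|\mathcal E\|_p\le p$. By (iii), $W^+$ is stochastically smaller than $t(62+10\mathcal E/h)$. Hence $\mathbb E\,r(W^+)\le(144s)^pr(t)$.

Let $N$ count the elements with $\xi_i^T>t$. By (ii), $\mathbb E\,e^{hN}\le\exp(86\delta e^h)\le e$. So $N$ is stochastically smaller than $1+\mathcal E/h$, and $\|1+N\|_p\le3s$. By (1),

$$r(J_T)\le(2N)^p\,r(t)\sum_ig(\xi_i^T).$$

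In the $i$th term, bound $N$ by one plus the count over the other elements, which is independent of $\xi_i^T$. This gives $\mathbb E\,r(J_T)\le86\delta\,(6s)^p r(t)$. Altogether,

$$R(T)\le(1000s)^p\,r(t).\tag{12}$$

*A list of candidates.* Let $t_0$ be the largest power of two below $2^{-L}(1000s)^{-p}$. Run the procedure for $t=t_0,2t_0,\dots,2^L$, and consider the smallest of these values with $R^*\le\delta r(t)$.

- If there is none, every feasible solution has risk at most $r(2^L)<R^*/\delta$.
- If it is $t_0$, then (12) gives $R(T)<2^{-L}r(1)$, which forces $R(T)=0$.
- Otherwise $r(t)\le4^pr(t/2)<4^pR^*/\delta$.

Since $1/\delta\le10^5e^{4p}$, with probability at least $3/4$ the list contains a solution $T^*$ with $R(T^*)\le(Cs)^pR^*$.

*Choosing from the list.* Put $d(T,T')=\mathbb E\,r\big((X(T)-X(T'))^+\big)$. Then

$$d(T,T')\le R(T)\le4^p\big(d(T,T')+R(T')\big).\tag{13}$$

Round the positive values of $X(T)-X(T')$ down to powers of two. This changes $d$ by a factor of at most $4^p$, and turns it into a nonnegative combination of at most $L+1$ tail probabilities. Li and Shi [10] show that a tail probability of a sum of independent integer variables can be approximated deterministically, to any fixed relative error, in polynomial time. So we can compute $\hat d$ with $d/(2\cdot4^p)\le\hat d\le d$.

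Return the candidate $\hat T$ that minimizes $\max_{T'}\hat d(\hat T,T')$, where $T'$ runs over the list. By (13), $d(\hat T,T^*)\le2\cdot4^pR(T^*)$, and hence $R(\hat T)\le48^pR(T^*)$. ∎

The same procedure handles a constraint on the probability of a large loss.

**Theorem 4** *Let $t,\beta>0$ be given, and suppose that some feasible $S$ has $\Pr(Y_S>t)\le\beta$. With a number of calls polynomial in $n$ and $1/\beta$, one can find with probability at least $3/4$ a feasible $T$ with $\Pr(Y_T>Ct)\le C\beta$.*

**Proof:** By taking $C\ge10^7$ we may assume $\beta\le10^{-7}$. Choose $h\ge1$ with $\delta=\beta$, and let $g$ be the indicator of $(t,\infty)$. Then $\ln(1/\beta)\le16h$. Lemma 3 with $v=\ln(1/\beta)$ gives

$$\Pr(Y_T>223t)\le\Pr(Y_S>t)+\Pr(W>222t)+\Pr(J_T>0)\le88\beta.\qquad∎$$

**Remark 1** Changing each $\theta_i$ by at most $t/n$ adds at most $t$ to the bound in (11), and affects only the constants. Thus the calls in Theorem 3 need only rational costs of polynomial length.

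**Remark 2** For symmetric costs there is a short argument in the spirit of [4]. Let $T$ minimize the mean cost, let $S$ have least risk, and put $Q=X(T)-X(S)$. Since $Q$ is symmetric about a nonpositive number, $Q^+$ is stochastically smaller than $(-Q)^+\le Y_S$. From $Y_T\le Y_S+Q^+$ we get $R(T)\le2KR^*$.

## 5 Limits of Auxiliary DOPs

Each lower bound hides one good solution $H$ among a family $\mathbb S_0$ of *decoys*. This is a standard method for oracle models; see, for example, [8]. Say that a cost vector $w$ *exposes* $H$ if $w(H)<w(S)$ for all $S\in\mathbb S_0$.

**Lemma 4** *Let $\mathcal H$ be a family disjoint from $\mathbb S_0$, and suppose that no $w$ exposes more than a fraction $\varepsilon$ of $\mathcal H$. Choose $H\in\mathcal H$ uniformly. A reduction that makes at most $k$ calls to $\mathbb S_0\cup\{H\}$ returns $H$ with probability at most $(k+1)\varepsilon$, under a suitable rule for ties.*

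**Proof:** Answer each call with a fixed cheapest decoy unless $H$ is exposed. Fix the random choices of the reduction, and consider the run in which every answer is a decoy. The true run departs from it with probability at most $k\varepsilon$. Its output equals $H$ with probability at most $1/|\mathcal H|$. This is at most $\varepsilon$, since every $H$ is exposed by some $w$. ∎

Let $0<a<1/2$, with $an$ and $n/2$ integers, and define

$$\mathbb D_a=\{S\subseteq G:\ |S|\le an\ \text{ or }\ |S|\ge(1-a)n\}.$$

**Lemma 5** *Suppose that $\mathbb S_0\supseteq\mathbb D_a$. From any $w$ one can compute $v\in[-1,1]^n$ such that every exposed $H\subseteq G$ satisfies*

$$\sum_i(2H_i-1)v_i<-an.\tag{14}$$

*Hence $w$ exposes at most a fraction $(n+1)e^{-a^2n/2}$ of the sets of size $n/2$.*

**Proof:** Let $A$ consist of $an$ elements with the largest $|w_i|$. The sets $\{i\in A:w_i<0\}$ and $G\setminus\{i\in A:w_i>0\}$ are decoys, and their average cost is $\frac12\big(w(G)-\sum_{i\in A}|w_i|\big)$. So an exposed $H$ satisfies

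$$\sum_i(2H_i-1)w_i+\sum_{i\in A}|w_i|<0.$$

This is impossible if $m=\min_{i\in A}|w_i|$ is zero. Otherwise let $v_i$ be the point of $[-1,1]$ nearest to $w_i/m$. An element of $A$ contributes at least $m\big(1+(2H_i-1)v_i\big)$ to the left side. Any other element contributes $m(2H_i-1)v_i$. This proves (14).

By Hoeffding's inequality, a uniformly random subset of $G$ satisfies (14) with probability at most $e^{-a^2n/2}$. It has size $n/2$ with probability at least $1/(n+1)$. ∎

**Theorem 5** *For every regret function, $\rho(r)\ge\alpha K^\alpha$. This remains true when every cost is symmetric about its mean.*

**Proof:** We construct arbitrarily large instances with $L=O(n\log n)$ and $\mathbb S_0\supseteq\mathbb D_{1/4}$. In them, any added set $H$ of size $n/2$ has smaller risk than every decoy by the required factor. By Lemmas 4 and 5, finding $H$ takes exponentially many calls.

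*Case $K=\infty$.* Since $(4/3)^3>2$, the ratio $r(4t/3)/r(t)$ is unbounded. Choose the unit so that $r(n)\ge4^nr(3n/4)$. Let $X_i=\pm1$ with equal probabilities, and let $\mathbb S_0=\mathbb D_{1/4}$.

Every decoy differs from $H$ in at most $3n/4$ elements, so $R(H)\le r(3n/4)$. The complement of a decoy is a decoy, so each decoy has loss $n$ with probability at least $2^{-n}$. Its risk is therefore at least $2^nr(3n/4)$. Thus $\rho(r)=\infty$.

*Case $K<\infty$.* Put $p=\lceil\log_2K\rceil$. By taking $\alpha$ small we may assume $p\ge32$. Let $\eta=2^{-11}$. Since $\big(\frac{1+2\eta}{1+\eta}\big)^{1/\eta}\ge2$, we can choose the unit so that

$$r\big((1+2\eta)p\big)\ge2^{\eta p-2}\,r_1,\qquad\text{where } r_1=r\big((1+\eta)p\big).$$

Put $b=1+2/\eta$, and let $\ell$ be the least integer with $(3/2)^\ell\ge e^b$. Both are absolute constants. Put $m=\lceil256\eta^2p\rceil$, let $k_0$ be any large multiple of $2\cdot3^\ell m$, and set

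$$k_j=(2/3)^jk_0,\qquad q=\frac p{16k_0}.$$

Let $X_1,X_2,\dots$ take each of the values $\pm1$ with probability $q/2$, and the value 0 otherwise. Define

$$\Phi(k)=\mathbb E\,r\big(p+(X_1+\dots+X_k)^+\big).$$

We first locate a point at which $\Phi$ grows quickly.

Split the first $k_0$ variables into $m$ equal blocks. Each block sum has variance $v=p/(16m)\ge1$ and fourth moment at most $3v^2+v\le4v^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt v/2$ with probability at least $1/16$. If this happens in every block, the total is at least $\sqrt{mp}/8\ge2\eta p$. Hence

$$\Phi(k_0)\ge16^{-m}\,2^{\eta p-2}\,r_1\ge2^{\eta p/2-6}\,r_1.$$

For $x>\eta p$, inequality (1) gives $r(p+x)\le r_1e^{p+x}\le r_1e^{bx-p}$. Therefore

$$\Phi(k_\ell)\le r_1+r_1\exp(-p+k_\ell\,q\,e^b)\le2r_1.$$

It follows that for some $j\in\{1,\dots,\ell\}$, the number $n=2k_j$ satisfies

$$\Phi(3n/4)\ge2^{(\eta p/2-7)/\ell}\,\Phi(n/2).\tag{15}$$

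Use this $n$, and note that $nq\le p/8$. Add an element 0 whose cost is $-p$ or $p+n$ with equal probabilities. The decoys are the members of $\mathbb D_{1/4}$, together with $\{0\}$ and $\{0\}\cup G$.

Put $N=\sum_{i\in G}|X_i|$. Comparing $H$ with subsets of $G$ and with the two extra decoys gives

$$Y_H\le\max\{N,\ p+X(H),\ p-X(G\setminus H)\}.$$

If $N>p$, then (1) gives $r(N)\le r(p)e^N\le r(p)e^{2N-p}$. Also $\mathbb E\,e^{2N}\le e^{7nq}\le e^p$. Hence $\mathbb E\,r(N)\le2r(p)$, and

$$R(H)\le2r(p)+2\Phi(n/2)\le4\Phi(n/2).\tag{16}$$

Next let $S\subseteq G$ with $|S|\ge3n/4$, and choose $A\subseteq S$ of size $3n/4$. The event

$$X_0=-p,\qquad X(S\setminus A)\ge0,\qquad X(G\setminus S)\le0$$

has probability at least $1/8$ and is independent of $X(A)$. On this event, comparison with the two extra decoys gives $Y_S\ge p+X(A)^+$. Thus

$$R(S)\ge\Phi(3n/4)/8.\tag{17}$$

For $|S|\le n/4$, the same argument applies with $A\subseteq G\setminus S$ and the signs of $X_1,\dots,X_n$ reversed. A decoy containing 0 stays feasible when 0 is removed, so it loses at least $p+n$ with probability at least $1/2$. Hence (17) holds for every decoy. The theorem follows from (15)–(17). ∎

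The next result shows that the trade-off between ratio and time in Theorem 3 has the right form.

**Theorem 6** *Let $r(t)=t^p$ with $p$ sufficiently large, and let $1\le s\le\alpha p/\ln p$. Every reduction with ratio $s^p$ needs at least $2^{\alpha p/s}$ calls on some instance with $L\le p^6$.*

**Proof:** Put

$$k=\lfloor p/\ln p\rfloor,\qquad j=\lfloor k/(900s)\rfloor\ge1,\qquad M=k\lceil p\rceil^2,\qquad n=k^2M\le p^5.$$

Let $X_i=1/k-B_i$, where the $B_i$ are Bernoulli($1/n$), and put $N=\sum_iB_i$. The decoys are the sets of size at most $j$ or at least $M$. The hidden set $H$ has size $k$.

The cost of $H$ is at most 1. A small decoy costs at least $-j$, and a large one at least $p^2-N$. Hence $Y_H\le1+j+(N-p^2)^+$. Since

$$\mathbb E\big((N-p^2)^+\big)^p\le p^pe^{-p^2}\,\mathbb E\,e^N\le1,$$

we have $\|Y_H\|_p\le3j$.

With probability $n^{-k}\ge e^{-5p}$, we have $B_i=1$ throughout $H$. A small decoy then loses at least $k-1-j\ge k/2$. With probability at least $1/4$ we have $N=0$, and a large decoy then loses at least $p^2$. So every decoy $S$ satisfies

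$$\|Y_S\|_p>k/300\ge s\|Y_H\|_p,$$

and the reduction must return $H$.

Suppose that $w$ exposes $H$, and put $A=\{i:w_i<0\}$. Both $A$ and $H\cap A$ cost at most $w(H)$, so neither is a decoy. Thus $|A|<M$ and $|H\cap A|>j$. The fraction of exposed sets is therefore at most

$$\binom k{j+1}\Big(\frac Mn\Big)^{j+1}\le k^{-(j+1)}.$$

By Lemma 4, at least $\frac23k^{j+1}-1\ge k^{(j+1)/2}$ calls are needed. For large $p$ we have $(j+1)\ln k\ge p/(1800s)$, which completes the proof. ∎

### Special Case: Quadratic Regret

For $r(t)=t^2$ we can determine $\rho(r)$ exactly. The calculation behind the constant is the one in Pigou's example for selfish routing [16].

**Theorem 7** *For $r(t)=t^2$ we have $\rho(r)=4/3$. The ratio $4/3+\varepsilon$ is achieved in time polynomial in $L$ and $1/\varepsilon$.*

**Proof:** *Upper bound.* Put $\mu_i=\mathbb EX_i$, $\sigma_i^2=\operatorname{Var}X_i$ and $w_i=\sigma_i^2-2\operatorname{Cov}(X_i,Z^*)$. Then $R(S)=x_S^2+v_S$, where

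$$x_S=\mathbb EY_S=\mu(S)-\mathbb EZ^*,\qquad v_S=\operatorname{Var}Y_S=w(S)+\operatorname{Var}Z^*.$$

By (2), $\operatorname{Cov}(X_i,Z^*)=\mathbb Ef_i(\tau_i)$ with $f_i(c)=\operatorname{Cov}(X_i,\min(X_i,c))$. We have $0\le f_i\le\sigma_i^2$, because both $\min(x,c)$ and $x-\min(x,c)$ are nondecreasing in $x$. For small $\epsilon>0$, sampling the thresholds therefore gives, with high probability, estimates with $|\hat w_i-w_i|\le\epsilon\sigma_i^2$ for all $i$. For all feasible $S$ and $T$,

$$\big|\hat w(T)-\hat w(S)-(v_T-v_S)\big|\le\epsilon\operatorname{Var}(Y_T-Y_S)\le2\epsilon(v_T+v_S).\tag{18}$$

For $\lambda>0$, let $T$ minimize $\lambda\mu(T)+\hat w(T)$. Let $S$ have least risk, and put $b=(1+2\epsilon)/(1-2\epsilon)$. By (18),

$$\lambda x_T+v_T\le b(\lambda x_S+v_S)\le b(R^*+\lambda^2/4).$$

If $R^*=0$, the first inequality gives $R(T)=0$. If $\lambda^2\ge\frac43R^*$, then $\lambda x_T+v_T\le b\lambda^2$. In that case $x_T\le b\lambda$, and

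$$R(T)\le b(\lambda x_T+v_T)\le b^2\lambda^2.$$

Let $\lambda^2$ run over the powers of $1+\varepsilon$ in $[2^{-L},4^{L+1}]$. There are $m=O(L/\varepsilon)$ of them, and we take $\epsilon=\varepsilon/m$. One of the resulting candidates has risk at most $(\frac43+O(\varepsilon))R^*$.

To choose among the candidates, use the identity

$$R(T)-R(T')=\big(\mu(T)-\mu(T')\big)(x_T+x_{T'})+v_T-v_{T'}.$$

By Chebyshev's inequality, polynomially many samples estimate $x_T$ within $\epsilon\sqrt{v_T}$ for every candidate, with high probability. With (18), this estimates each difference within $4\epsilon(R(T)+R(T'))$. Scan the list, always keeping the apparently better solution. The total factor lost is at most $\big(\frac{1+4\epsilon}{1-4\epsilon}\big)^m=1+O(\varepsilon)$.

*Lower bound.* Let $\mathbb S_0=\mathbb D_a$ and $X_i=-1+n^2B_i$, where the $B_i$ are Bernoulli($n^{-3}$). We always have $-n\le Z^*\le0$, and $Z^*=-n$ outside an event of probability at most $n^{-2}$. If $|S|=fn$, then $Y_S/n$ differs from $1-f+nB(S)$ by a variable of $L_2$ norm at most $1/n$. Therefore

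$$R(S)/n^2=(1-f)^2+f+O(1/n).$$

This is $3/4+O(1/n)$ for a hidden set of size $n/2$, and at least $1-a-O(1/n)$ for every decoy. Lemmas 4 and 5 give $\rho(r)\ge\frac43(1-a)$, and $a$ can be arbitrarily small. ∎

## 6 Computational Hardness

One might hope to beat these ratios by reading the description of $\mathbb S$ instead of only making calls. For finite $K$ this does not help in general. We use list-decodable codes, following an idea of Dobzinski and Vondrák [1].

**Theorem 8** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $K<\infty$. There is a class of DOPs, solvable in polynomial time for all rational costs, on which no randomized polynomial-time algorithm achieves a ratio below $\alpha K^\alpha$ for a suitable fixed unit. For $r(t)=t^2$ and each $\varepsilon>0$, there is such a class on which the ratio $4/3-\varepsilon$ cannot be achieved.*

**Proof:** Fix $a>0$. There are polynomial-time computable codes $E:\{0,1\}^d\to\{\pm1\}^{n_0}$, with $n_0$ polynomial in $d$, that have the following property [3]. Given $z\in\{\pm1\}^{n_0}$, all $x$ with $E(x)\cdot z\ge an_0$ can be listed in polynomial time.

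Take an instance from the proof of Theorem 5 or Theorem 7 in which $n$ is a sufficiently large constant multiple of $2n_0$. Let $H(x)$ be the set of size $n/2$ whose sign vector $(2H_i-1)_i$ is $(E(x),-E(x),\dots,E(x),-E(x))$. Given a Boolean formula in $d$ variables, let the feasible solutions be the decoys together with all $H(x)$ for which $x$ satisfies the formula.

This DOP is solvable in polynomial time. A cheapest decoy is found by sorting. If $H(x)$ is cheaper, then by (14) some block of $v$ or of $-v$ has inner product greater than $an_0$ with $E(x)$. That block is a convex combination of at most $n_0+1$ sign vectors obtained by thresholding its entries. List decoding these vectors, for all blocks, finds every such $x$. Each one is then tested against the formula.

The risk bounds in the two proofs remain valid when several sets of size $n/2$ are feasible. So if the formula is satisfiable, an algorithm that beats the stated ratio returns some $H(x)$, and $x$ can be decoded and checked. For Theorem 5 we try all $\ell$ possible values of $j$ in (15). This would put satisfiability in BPP. ∎

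## 7 Summary and Concluding Remarks

For independent, finitely supported costs, the doubling constant of the regret function determines, up to a polynomial, how well a SDOP can be solved through polynomially many auxiliary DOPs. The surrogate costs must reflect the feasible solutions as well as the distributions. At each scale, two numbers per element carry enough of this information: a break-even cost and a regression coefficient.

The constants in Theorems 2–6 are far from optimal, and we do not claim that the general procedure is practical as stated. We have not determined $\rho(r)$ exactly for nonlinear powers other than the square. The hard problems in Sections 5 and 6 are specially constructed, and their cost distributions are not all unimodal, as those in [12] are assumed to be. Better ratios may be possible for particular DOPs or narrower classes of distributions.
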